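# Uniform rates for functional kernel regression: a counterexample and the exact entropy term

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the uniform error of the kernel regression estimate with functional predictor and Banach space valued response, for kernels that jump at the end of their support, such as the box kernel. For these kernels the theorem of Ferraty, Laksaci, Tadj and Vieu (2011) is false as stated. Every infinite-dimensional Banach space carries a predictor which satisfies its hypotheses and for which the estimate is not uniformly consistent. If in addition the distances to the predictor have uniformly bounded densities near zero, the theorem holds, and its entropy term can be replaced by an integral which may be much smaller. This integral cannot be reduced. For each small ball function $\phi$ and each entropy function, subject to regularity, compatibility and growth conditions, one predictor in $C[0,1]$ attains it along all bandwidth sequences with $h\to0$ and $n\phi(h)\to\infty$.

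**AMS subject classifications:** Primary 62G08; secondary 62R10, 60B12.

**Keywords and phrases:** Uniform almost complete convergence, kernel estimators, functional data, entropy, lower bounds.

**Contents**

1. Introduction
2. Some tools in Banach spaces
3. The worst-case uniform error of the kernel estimate
   - 3.1 The regression setting
   - 3.2 The hypotheses
   - 3.3 Failure of uniform consistency
   - 3.4 Exact uniform rates

Appendix A: Proofs of the lemmas

References

## 1. Introduction

Kernel regression needs only a distance between predictors, which has made it a standard method for functional data (see [11]). Its uniform behaviour over a set $S$ was studied in [9] for a real response, and in [10] for a response in a Banach space of type $p$. The rate stated in [10] is

$$
h^b+\sqrt{\frac{\psi(\log n/n)}{n\phi(h)}}+\Big(\frac1{n\phi(h)}\Big)^{1-1/p},\tag{1.1}
$$

where $h$ is the bandwidth, $b$ the Hölder exponent, $\phi$ the small ball function and $\psi$ the Kolmogorov entropy of $S$. Hypotheses of the same kind remain in use (see for instance [14]). Lower bounds are known for the pointwise minimax risk [13], and for kernel estimates through their pointwise error or their bias ([7], [12]). We know of no lower bound that decides whether the entropy term in (1.1) is the right one.

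This work answers that question for kernels with a jump. They are the only kernels for which the hypotheses of [10] allow more than logarithmic entropy. Firstly, (1.1) fails under those hypotheses. In $L^2[0,1]$, with $\phi(h)=h^2$ and a response that is a random sign, the uniform error can stay close to 1 at all the usual bandwidths simultaneously. Secondly, if thin spherical shells have probability at most proportional to their width, then (1.1) is true. Moreover, up to a term $\sqrt{\log n/(n\phi(h))}$, its entropy term can be lowered to

$$
\mathcal E_n=\frac1{\phi(h)}\int_0^{\phi(h)}\min\Big(1,\sqrt{\frac{\psi(t)}{nt}}\Big)\,dt.\tag{1.2}
$$

Finally, $\mathcal E_n$ is attained under this shell condition, for every pair of small ball and entropy functions that is admissible in the sense of Definition 2. Our lower bounds concern the kernel estimate itself and are not minimax bounds.

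Several ideas come from empirical process theory. The Glivenko–Cantelli theorem is known to fail in infinite dimension for half-spaces [16] and for the class of all balls [17]. Our first example uses the same separation phenomenon, but with shrinking radii and with centres in a compact set of dimension two. The upper bound is a chaining argument with brackets, as in [15] and [3]. The lower bound chooses signs cell by cell, as in [8]. The main new step is to realize these choices by the balls of one metric, at all radii, with prescribed small ball probabilities and entropy.

Section 2 collects the tools. Section 3 contains the model and the results, and the lemmas stated there are proved in the Appendix.

## 2. Some tools in Banach spaces

All spaces are real. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A separable Banach space $\mathcal B$ has type $p\in(1,2]$ if $E\|\sum Z_i\|^p\le C\sum E\|Z_i\|^p$ for all finite families of independent centred $\mathcal B$-valued variables.

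**Lemma 2.1.** *Let $V_1,\dots,V_n$ be i.i.d. in a space of type $p$, with $E\|V_1\|^k\le k!A^kt$ for all integers $k\ge1$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$
\Big\|\sum_{i=1}^n(V_i-EV_i)\Big\|\le C\big((nt)^{1/p}+\sqrt{ntu}+u\big),
$$

*where $C$ depends only on $A$ and on the space.*

*Proof.* Put $Z_i=V_i-EV_i$, so that $E\|Z_i\|^k\le k!(2A)^kt$. Since $E\|Z_i\|^p\le E\|Z_i\|+E\|Z_i\|^2\le Ct$, the type inequality gives $E\|\sum Z_i\|\le C(nt)^{1/p}$. Bernstein's inequality ([5], p. 49) states that if $\sum_iE\|Z_i\|^k\le k!\,l^2a^{k-2}/2$ for all $k\ge2$, then $\|\sum Z_i\|$ deviates from its mean by $s$ or more with probability at most $2\exp(-s^2/(2l^2+2as))$. Apply it with $a=2A$ and $l^2=8A^2nt$. □

We also use two embedding theorems (see [1]).

- *Dvoretzky.* For every infinite-dimensional Banach space $\mathcal F$, every finite-dimensional Euclidean space $E$ and every $\eta>0$, there is a linear map $T:E\to\mathcal F$ with $|z|\le\|Tz\|\le(1+\eta)|z|$.
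- *Banach–Mazur.* Every separable metric space is isometric to a subset of $C[0,1]$.

## 3. The worst-case uniform error of the kernel estimate

### 3.1. The regression setting

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ in $\mathcal F\times\mathcal B$, where $(\mathcal F,d)$ is a semi-metric space and $\mathcal B$ has type $p$. The operator $m(x)=E[Y|X=x]$ is estimated by

$$
\widehat m_h(x)=\frac{\sum_{i=1}^nK_i(x)Y_i}{\sum_{i=1}^nK_i(x)},\qquad K_i(x)=K(d(x,X_i)/h),
$$

with $0/0=0$. Fix $S\subset\mathcal F$, and let $\psi(t)$ be the logarithm of the least number of open balls of radius $t$ that cover $S$. We write $B(x,r)$ for closed balls, and

$$
N=n\phi(h),\qquad \Delta_n(h)=\sup_{x\in S}\|\widehat m_h(x)-m(x)\|.
$$

We call $Y$ *pure noise* if it is independent of $X$ and equals $\pm1$ with equal probabilities. In that case $m=0$ and $\Delta_n(h)\le1$.

### 3.2. The hypotheses

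The assumptions of [10] are the following, with $h=h_n\to0$.

**(H1)** For a non-decreasing $\phi$, all $x\in S$ and all $r>0$: $\ 0<C_1\phi(r)\le P(X\in B(x,r))\le C_2\phi(r)$.

**(H2)** For some $b,\eta>0$, $\|m(x)-m(x')\|\le C_3\,d(x,x')^b$ on the $\eta$-neighbourhood of $S$.

**(H3)** $E(\|Y\|^k|X)\le C_4\,k!$ for $k\ge1$.

**(H4)** $K$ is Lipschitz on $[0,1)$, vanishes on $(1,\infty)$, and satisfies one of:

- (a) $0<K_-\le K\le K_+$ on $[0,1)$;
- (b) $K(1-)=0$, $-C<K'<-c<0$, and $\int_0^r\phi\ge c\,r\phi(r)$ for small $r$.

**(H5)** $\phi(0+)=0$ and $0\le\phi'\le C_5$ near zero.

**(H6)** $(\log n)^2/N<\psi(\log n/n)<N/\log n$ for large $n$.

**(H7)** $\sum_n\exp\{(1-\beta)\psi(\log n/n)\}<\infty$ for some $\beta>1$.

The value $K(1)$ may be $0$ or $K(1-)$; nothing below depends on this choice.

Case (b) is essentially finite-dimensional (compare [2]). Integrating its last inequality shows that $\phi(r)\ge cr^D$ for some $D$. A packing argument and (H1) give $\psi(3r)\le-\log(C_1\phi(r))$, and therefore $\psi(t)=O(\log(1/t))$.

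In case (a), moving the centre slightly changes the weight of an observation near the boundary of the ball by a fixed amount. One must therefore control thin shells. Hypotheses (H1) and (H5) do not do so, because bounds with different constants $C_1$ and $C_2$ cannot be subtracted. We introduce the shell condition

**(H8)** There are $C,\eta_0>0$ such that $P(d(x,X)\in I)\le C|I|$ for all $x\in S$ and all intervals $I\subset[0,\eta_0]$.

**Remark 1.** Condition (H8) follows from (H1) and (H5) if $C_1=C_2$. It also follows from them if $X$ has a log-concave law on a separable Banach space, for instance a Gaussian law [4]. Indeed, $F(r)=P(X\in B(x,r))$ is then log-concave. At a small $r$ where $F'(r)>0$, put $s=\log(2C_2/C_1)F(r)/F'(r)$. Either $s\ge r$, or log-concavity and (H1) give $\phi(r-s)\le\phi(r)/2$. In both cases $C_5s\ge\phi(r)/2$, so $F'(r)\le2C_2C_5\log(2C_2/C_1)$.

### 3.3. Failure of uniform consistency

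**Theorem 3.1.** *Let $\mathcal F$ be an infinite-dimensional Banach space, let $K$ satisfy (H4a), and let $0<\delta<1$. Let $\underline h_n\le\bar h_n$ satisfy $n\underline h_n^2/\log n\to\infty$ and $\bar h_n\to0$. There are a compact set $S\subset\mathcal F$ and a predictor $X$ with values in $S$ such that:*

*(i) (H1) holds with $\phi(r)=\min(r,1)^2$, and $\psi(t)=2\log(1/t)+O(1)$ as $t\to0$;*

*(ii) if $Y$ is pure noise then, almost surely, for all large $n$,*

$$
\inf_{\underline h_n\le h\le\bar h_n}\Delta_n(h)\ge1-\delta.
$$

*If $\mathcal F$ is a Hilbert space, one may also take $\bar h_n=1$.*

In this example (H1)–(H7) hold whenever $h\to0$ and $nh^2/(\log n)^2\to\infty$. Theorem 3.1 of [10] would then give $\Delta_n(h)\to0$. That theorem is therefore false for every kernel satisfying (H4a), already for a real response. By (ii), no data-driven choice of $h$ in $[\underline h_n,\bar h_n]$ restores consistency.

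*Proof.* Take the predictor of Lemma 3.2 below, with $\theta=\delta K_-/(16K_+)$. The entropy estimate follows from (H1) and $P(X\in S)=1$ by comparing masses of balls.

Only $O(\log n)$ intervals $(2^{1-k},2^{2-k}]$ meet $[\underline h_n,\bar h_n]$, and for these $k$ we have $n4^{-k}\ge n\underline h_n^2/16$. Let $n_+$ count the observations with $X_i\in A_k$ and $Y_i=1$, and let $n'$ count those with $X_i\in A_k'$. Then $En'\le4\theta En_+$. By Chernoff's bound, for large $n$ we have $n_+\ge1$ and $n'\le8\theta n_+$ with probability at least $1-n^{-3}$. At the point $x$ provided by the lemma, every negative response with positive weight comes from $A_k'$. Hence

$$
\widehat m_h(x)\ge1-\frac{2K_+n'}{K_-n_+}\ge1-\delta.
$$

The total failure probability is $O(n^{-3}\log n)$, and the Borel–Cantelli lemma gives (ii). □

**Lemma 3.2.** *In the setting of Theorem 3.1, let $0<\theta\le1/2$ and let $Y$ be pure noise. There are a compact set $S$, a predictor $X\in S$ satisfying (H1) with $\phi(r)=\min(r,1)^2$, and disjoint sets $A_k,A_k'\subset S$, $k\ge1$, with*

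$$
P(X\in A_k)=3(1-\theta)4^{-k},\qquad P(X\in A_k')=3\theta\,4^{-k},
$$

*which have the following property. If $2^{1-k}<\bar h_n$ then, with probability at least $1-n^{-3}$, for each $h\in(2^{1-k},2^{2-k}]$ there is $x\in S$ such that, for all $i\le n$ with $X_i\notin A_k'$,*

$$
d(x,X_i)<h\ \text{ if } X_i\in A_k\text{ and }Y_i=1,\qquad d(x,X_i)>h\ \text{ otherwise.}
$$

### 3.4. Exact uniform rates

We write $Z_n=O_{a.co.}(u_n)$ if $\sum_nP(|Z_n|>Cu_n)<\infty$ for some $C$. Recall the integral $\mathcal E_n$ from (1.2).

**Theorem 3.3.** *Assume (H1)–(H4) and (H8). If $h\to0$, $N/\log n\to\infty$ and $\mathcal E_n\to0$, then*

$$
\Delta_n(h)=O(h^b)+O_{a.co.}\Big(\mathcal E_n+\sqrt{\frac{\log n}{N}}+N^{-(1-1/p)}\Big).
$$

*Proof.* In both cases of (H4) we have $EK_1(x)\ge c\phi(h)$ on $S$, in case (b) after an integration by parts. Lemma 3.4 below, with $\xi_i=1$, shows that $\inf_S\sum_iK_i(x)\ge cN$ outside events of summable probability. When the denominator is positive, (H2) gives

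$$
\|\widehat m_h(x)-m(x)\|\le C_3h^b+\frac{\|\sum_iK_i(x)(Y_i-m(X_i))\|}{\sum_iK_i(x)}.
$$

The sum in the numerator is centred, and the same lemma bounds it. □

**Lemma 3.4.** *Under the assumptions of Theorem 3.3, let either $\xi_i=Y_i-m(X_i)$, or $\xi_i=1$ and $p=2$. Then*

$$
\sup_{x\in S}\Big\|\sum_{i=1}^n\big(K_i(x)\xi_i-E[K_i(x)\xi_i]\big)\Big\|=O_{a.co.}\big(N\mathcal E_n+\sqrt{N\log n}+N^{1/p}\big).
$$

For the lower bound we prescribe both the small ball function and the entropy.

**Definition 2.** A pair $(\phi,\psi_0)$ of positive functions on an interval $(0,r_*]$ is *admissible* if:

1. $\phi$ is strictly increasing with bounded derivative, $\phi(0+)=0$, and $\psi_0$ is non-increasing;
2. $\psi_0+\log\phi$ is non-decreasing;
3. $\psi_0(0.9\,r)\ge\psi_0(r)+\log4$ for all $r\le r_*$.

We extend $\phi$ by a constant beyond $r_*$.

Condition 2 is a monotone form of the packing bound in Section 3.2, and condition 3 excludes low dimensions. Two families of examples are $\phi(r)=\exp(-r^{-\alpha'})$, $\psi_0(r)=r^{-\alpha}$ with $0<\alpha\le\alpha'$, and $\phi(r)=r^{D'}$, $\psi_0(r)=D\log(1/r)$ with $14\le D\le D'$.

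**Theorem 3.5.** *Let $(\phi,\psi_0)$ be admissible and let $Y$ be pure noise.*

*(i) There are a predictor $X$ in $C[0,1]$ and a compact set $S$ which satisfy (H1), (H8) and, for small $t$,*

$$
\psi_0(2t)-C\le\psi(t)\le\psi_0(t)+C,\tag{3.1}
$$

*and have the following property. For every kernel satisfying (H4a) there is $c>0$ such that, along every bandwidth sequence with $h\to0$ and $N\to\infty$,*

$$
P\big(\Delta_n(h)\ge c\,\mathcal E_n\big)\to1.
$$

*(ii) For every such kernel and bandwidth sequence, there are $X$ and $S$ in $C[0,1]$ which satisfy (H1) and (3.1), and for which $P(\Delta_n(h)\ge c)\to1$ for some $c>0$.*

Part (ii) shows that, without (H8), inconsistency also occurs with exponentially small ball probabilities.

*Proof.* Put $r_{-1}=r_*$ and define $r_k$ by $\phi(r_k)=\phi(r_{k-1})/2$. Since $\phi'$ is bounded, $r_{k-1}-r_k\ge c2^{-k}$. We can thus fix $\gamma>0$ such that

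$$
\gamma2^{-k}\le\min\big(r_k-r_{k+1},\ r_{k-2}-r_{k-1},\ r_k/16,\ \phi(r_k)/16\big),\qquad k\ge1.\tag{3.2}
$$

We apply Lemmas 3.6 and 3.7 below with two choices of widths $w_k$.

(i) Take $w_k=\gamma2^{-k}$. Iterating condition 3 gives

$$
\psi_0(t)\ge\psi_0(r)+13\log(r/t)-\log4,\qquad t\le r\le r_*.\tag{3.3}
$$

With condition 2 we get $\log(1/\phi(h))\ge\psi_0(h)-C\ge13\log(1/h)-C$. Hence $13\log(h/\phi(h))\ge12\psi_0(h)-C$, and (3.3) yields $\psi_0(\phi(h))\ge2\psi_0(h)$ for small $h$.

Put $t_j=2^{-j}\phi(h)$. As $16w_k\le\phi(h)$, the numbers $v_j$ of Lemma 3.7 satisfy $v_j\ge\psi_0(t_j)/2\ge c\psi(t_j)$, and $v_1\to\infty$. The integrand in (1.2) is non-increasing, so

$$
\mathcal E_n\le\sum_{j\ge1}\min\Big(2^{-j},\sqrt{2^{-j}\psi(t_j)/N}\Big).
$$

The claim now follows from (3.4).

(ii) For each $k$, only finitely many $n$ have $h_n\in[r_k,r_{k-1})$. Choose $w_k$ so small that $v_1\ge n$ for all of them. The first term of the sum in (3.4) then equals $1/2$ for large $n$. □

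**Lemma 3.6.** *For any widths $0<w_k\le\gamma2^{-k}$, the construction in the Appendix gives a predictor $X$ and a compact set $S$ in $C[0,1]$ satisfying (H1) and (3.1). If $w_k=\gamma2^{-k}$ for all $k$, they also satisfy (H8).*

**Lemma 3.7.** *In that model, let $Y$ be pure noise and assume (H4a). Define $k$ by $r_k\le h<r_{k-1}$, and put $v_j=\psi_0(2^{4-j}w_k)-\psi_0(h)$. If $h\to0$, $N\to\infty$ and $v_1\to\infty$, then with probability tending to one*

$$
\Delta_n(h)\ge c\sum_{j\ge1}\min\Big(2^{-j},\sqrt{2^{-j}v_j/N}\Big).\tag{3.4}
$$

The other two terms of (1.1) can be attained with the same predictor, by elementary examples given at the end of the Appendix. This determines the whole worst-case rate.

**Corollary 3.8.** *Take $X$ and $S$ from Theorem 3.5(i). Let $K$ satisfy (H4a), let $0<b\le1$ and $1<p\le2$, and let $(h_n)$ be as in Theorem 3.3. There is a bounded $\ell_p$-valued response, depending on $(h_n)$ and satisfying (H2), such that with probability tending to one*

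$$
c\le\frac{\Delta_n(h)}{h^b+\mathcal E_n+N^{-(1-1/p)}}\le C.
$$

**Remark 2.** Put $\epsilon=\log n/n$. Splitting (1.2) at $\epsilon$ and using (H6) gives

$$
\mathcal E_n\le\frac{\log n}N+2\sqrt{\frac{\psi(\epsilon)}N}\le3\sqrt{\frac{\psi(\epsilon)}N}.
$$

The terms of the series in (H7) are eventually non-increasing, so (H7) forces $\psi(\epsilon)\ge c\log n$. Thus (1.1) is valid once (H8) is added.

It is not sharp in general. If $\psi(t)\asymp t^{-\alpha}$ and $v=n\phi(h)^{1+\alpha}\to\infty$, then

$$
\mathcal E_n\asymp\begin{cases}v^{-1/2},&\alpha<1,\\ v^{-1/2}\log v,&\alpha=1,\\ v^{-1/(1+\alpha)},&\alpha>1.\end{cases}
$$

For $\alpha<1$ the entropy should therefore be measured at scale $\phi(h)$ instead of $\log n/n$, which gains a factor $(N/\log n)^{\alpha/2}$. The range $\alpha\ge1$ is excluded by (H6) but covered here. The gain concerns the stochastic error, and the bias may still dominate it.

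**Remark 3.** A different estimate avoids these lower bounds. Take a maximal $3h$-separated subset of $S$, which has at most $1/(C_1\phi(h))$ points, and replace $\widehat m_h(x)$ by its value at the nearest of them. Assume (H1)–(H5), $h\to0$ and $N/\log n\to\infty$. Lemma 2.1 with $u=3\log n$ and a union bound give the rate $h^b+\sqrt{\log n/N}+N^{-(1-1/p)}$.

## Appendix A: Proofs of the lemmas

**Proof of Lemma 3.2.**

*i) A Euclidean configuration.* For $Q\in\{1,2,\dots,\infty\}$ and $(u,v)\in(\mathbb R/2\pi\mathbb Z)^2$, set

$$
\Gamma(u,v)=c_Q\big(\cos v,\ \sin v,\ 1,\ (2^{-j}\cos ju,\ 2^{-j}\sin ju)_{1\le j\le Q}\big).
$$

This vector lies in $H_Q=\mathbb R^{2Q+3}$, or in $H_\infty=\ell_2$, and $c_Q$ is chosen so that $|\Gamma|=1$. The map $\Gamma$ is bi-Lipschitz, uniformly in $Q$. By trigonometric interpolation, any finite family of at most $Q$ vectors $\Gamma(u_i,v_i)$ with distinct $u_i$ is linearly independent.

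Let $(z_j)_{j\ge1}$ be dense in the unit sphere of $H_Q$. Put $\zeta(0)=0$ and

$$
\zeta(t)=\min(t-2^{-j},\,2^{1-j}-t)\,z_j,\qquad 2^{-j}\le t\le2^{1-j}.
$$

Then $\zeta$ is 1-Lipschitz and $|\zeta|\le1/4$. In $\mathbb R^2\oplus H_Q$ consider the surface $\Theta(s,t)=(s,t,\zeta(t))$, for $(s,t)\in[0,4]\times[0,1]$. It is uniformly bi-Lipschitz, satisfies $|\Theta|<4.2$, and is disjoint from the torus $\Gamma$.

Given $\rho\in[2,4]$ and $j\ge1$, take $t=3\cdot2^{-j-1}$ and choose $s\in[0,4]$ with $|\Theta(s,t)|^2=\rho^2-1$. Call this point $x_{\rho,j}$. Since $\zeta(t)=2^{-j-1}z_j$,

$$
|x_{\rho,j}-\Gamma(u,v)|^2=\rho^2-2^{-j}\langle z_j,\Gamma(u,v)\rangle.\tag{A.1}
$$

Let $\Gamma_1,\Gamma_2,\dots$ be the images of independent uniform points $(u_i,v_i)$, and let $\varepsilon_i$ be independent random signs. By linear independence and the density of $(z_j)$, for every finite $q\le Q$,

$$
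\mu_q:=\sup_j\min_{i\le q}2^{-j}\varepsilon_i\langle z_j,\Gamma_i\rangle>0\quad\text{a.s.}
$$

Note that $\mu_q$ is non-increasing in $q$.

*ii) The predictor.* For each $k\ge1$ choose a finite $Q=Q_k$ that is at least as large as every $n$ with $\bar h_n>2^{1-k}$. Choose $\eta_k\in(0,0.1)$ with $P(\mu_{Q_k}\le50\eta_k)\le Q_k^{-3}$. Let $T_k:\mathbb R^2\oplus H_{Q_k}\to\mathcal F$ be given by Dvoretzky's theorem with $\eta=\eta_k$. If $\mathcal F$ is a Hilbert space, take instead $Q_k=\infty$, $\eta_k=0$ and an isometry $T_k$; this choice does not use $\bar h_n\to0$.

Fix a unit vector $e\in\mathcal F$ and put $\Phi_k(z)=2^{-k}(30e+T_kz)$. Let $A_k$ and $A_k'$ be the ranges of $\Phi_k\circ\Gamma$ and $\Phi_k\circ\Theta$. Set $S_k=A_k\cup A_k'$ and $S=\{0\}\cup\bigcup_kS_k$. On $A_k$ and $A_k'$, the law of $X$ is the image of the uniform law of the parameters, with the masses stated in the lemma.

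Points of $S_k$ have norm between $25\cdot2^{-k}$ and $35\cdot2^{-k}$. Hence $S$ is compact, and

$$
\operatorname{dist}(S_k,S\setminus S_k)\ge7\cdot2^{-k}.\tag{A.2}
$$

*iii) Small balls.* By the bi-Lipschitz bounds, $P(X\in S_k\cap B(x,r))$ is at most $C\min(r^2,4^{-k})$ for all $x$, and at least $c\min(r^2,4^{-k})$ for $x\in S_k$. By (A.2), a ball of radius $r$ meets at most one $S_k$ with $2^{-k}>r$. Summing over $k$ gives the upper bound in (H1).

The lower bound is immediate if $x\in S_k$ and $r\le70\cdot2^{-k}$. In all other cases $\|x\|\le r/2$, so $B(x,r)$ contains every $S_j$ with $70\cdot2^{-j}\le r$. These sets have total mass at least $c\min(r,1)^2$.

*iv) Separation.* Let $2^{1-k}<\bar h_n$, so that $n\le Q_k$, and condition on which observations fall in $A_k$. Write these as $X_i=\Phi_k(\Gamma_i)$. With probability at least $1-n^{-3}$, there is $j$ such that $2^{-j}Y_i\langle z_j,\Gamma_i\rangle>50\eta_k$ for all of them.

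For $h=2^{-k}\rho$ take $x=\Phi_k(x_{\rho,j})$. The map $T_k$ changes the squared distances in (A.1) by at most $17((1+\eta_k)^2-1)\le50\eta_k$. So for $X_i\in A_k$ we have $d(x,X_i)<h$ when $Y_i=1$, and $d(x,X_i)>h$ when $Y_i=-1$. By (A.2), observations outside $S_k$ are at distance greater than $h$. □

**Proof of Lemma 3.4.** Let $Z(x)$ be the centred sum, and put

$$
R=\mathcal E_n+\sqrt{\frac{\log n}N},\quad t_j=2^{-j}\phi(h),\quad H_j=\psi(t_j)+\log n,\quad a_j=\min\Big(1,\sqrt{\frac{H_j}{nt_j}}\Big).
$$

Since the integrand in (1.2) is monotone,

$$
\sum_{j\ge0}nt_ja_j\le CNR.\tag{A.3}
$$

As $R\to0$, we have $a_0<1$ for large $n$. Let $J$ be the last index with $a_J<1$. Then $J\le\log_2n$, and $H_j\le nt_j$ for $j\le J$. Since $a_{J+1}=1$, (A.3) gives $nt_J\le CNR$.

For $z\in S$ and $t\le6\phi(h)$ define

$$
D_{z,t}(y)=C\,\mathbf 1\{|d(z,y)-h|\le t\}+C\,\frac th\,\mathbf 1\{d(z,y)\le h\}.
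$$

By (H4), $|K_i(x)-K_i(z)|\le D_{z,t}(X_i)$ whenever $d(x,z)\le t$. Conditions (H1) and (H8) give $\phi(h)\le Ch$, and then $D_{z,t}\le C$ and $ED_{z,t}(X)\le Ct$. By (H3), Lemma 2.1 applies to $f(X_i)\xi_i$ and to $f(X_i)\|\xi_i\|$ whenever $|f|\le C$ and $E|f(X)|\le Ct$.

For $j\le J$ choose a map $\pi_j:S\to S$ with at most $e^{\psi(t_j)}$ values and with $d(x,\pi_jx)\le2t_j$. There are at most $e^{2\psi(t_j)}$ pairs $(\pi_{j-1}x,\pi_jx)$, each at distance at most $6t_j$. Apply Lemma 2.1 with $u=3H_j$ and take a union bound. Outside an event of probability $2(J+1)n^{-3}$, for all $x\in S$ and $1\le j\le J$,

$$
\|Z(\pi_0x)\|\le C(N^{1/p}+nt_0a_0),\qquad\|Z(\pi_jx)-Z(\pi_{j-1}x)\|\le C\big((nt_j)^{1/p}+nt_ja_j\big).
$$

Finally, for $z=\pi_Jx$,

$$
\|Z(x)-Z(z)\|\le\sum_iD_{z,2t_J}(X_i)\|\xi_i\|+Cnt_J.
$$

By the scalar case of Lemma 2.1 with $u=3H_J$, the right side is at most $Cnt_J$ for all values of $z$, outside an event of probability $2n^{-3}$. Adding these bounds and using (A.3), we get $\sup_S\|Z\|\le C(N^{1/p}+NR)$ outside events of summable probability. □

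**Proof of Lemma 3.6.** Put $\lambda=0.9$. Admissibility gives $\phi(\lambda r)\le\phi(r)/4$, so $r_{k+1}\ge\lambda r_k$.

*i) The space.* Let $X$ be uniform on $\Omega=\{0,1\}^{\mathbb N}$, and define

$$
\Lambda=\Big\{l\ge1:\Big\lfloor\frac{\psi_0(r_l)}{\log2}\Big\rfloor>\Big\lfloor\frac{\psi_0(r_{l-1})}{\log2}\Big\rfloor\Big\},\qquad S=\{x\in\Omega:\ x_l=0\text{ for }l\notin\Lambda\}.
$$

By conditions 1 and 2 of Definition 2, $0\le\psi_0(r_l)-\psi_0(r_{l-1})\le\log2$. Hence

$$
\#\{l\in\Lambda:r_l\ge t\}=\psi_0(t)/\log2+O(1).\tag{A.4}
$$

Let $k[1]<k[2]<\cdots$ be the elements of $\Lambda$ greater than $k$, and put $k[0]=k$. From $r_{k[i]}$ to $r_{k[i+1]}$ the function $\psi_0$ grows by less than $\log4$. So condition 3 gives

$$
r_{k[i+1]}\ge\lambda r_{k[i]}.\tag{A.5}
$$

Fix $k\ge1$. We call $y_{k[2]},y_{k[4]},\dots$ the *digits* of $y$, and set $U_k(y)=\sum_{i\ge1}2^{-i}y_{k[2i]}$. Put $\nu_0=0$ and

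$$
\nu_j=\#\{i\ge1:\ r_{k[i]}\ge2^{4-j}w_k\},\qquad j\ge1.
$$

Since $16w_k\le r_k$ and $\lambda^4>1/2$, (A.5) gives $\nu_j-\nu_{j-1}\ge4$. Let $q_j$ be the largest integer with $2^{q_j}\le(\nu_j-\nu_{j-1})/2$.

Split the sequences whose first nonzero digit is the $j$-th according to their next $q_j$ digits. This gives $2^{q_j}$ *cells of rank $j$*. To each such cell $A$ assign its own coordinate $l(A)=k[i]$, with $i$ odd and $\nu_{j-1}<i\le\nu_j$.

We have $2j\le\nu_j/2$ and $2q_j\le2^{q_j}\le\nu_j/2$. So $l(A)$ and all the coordinates that define $A$ are at most $k[\nu_j]$. Moreover $U_k\le2^{1-j}$ on $A$, and therefore

$$
w_kU_k(y)\le r_l/8\qquad\text{for } y\in A\text{ and } l\le k[\nu_j].\tag{A.6}
$$

Put $\sigma_k(x,y)=(-1)^{x_{l(A)}}$ for $y\in A$, and $\sigma_k(x,y)=1$ if all digits of $y$ vanish. If $x$ and $y$ first differ at coordinate $k$, with $x_k=0$ and $y_k=1$, define

$$
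d(x,y)=d(y,x)=r_k+(r_{k-1}-r_k)U_k(x)+w_k\,\sigma_k(x,y)\,U_k(y).\tag{A.7}
$$

Set $d(x,x)=0$. In words, the digits of $x$ select a radius, and each coordinate $x_{l(A)}$ places the cell $A$ just inside or just outside that radius. By (3.2),

$$
r_{k+1}\le d(x,y)\le r_{k-2}.\tag{A.8}
$$

*ii) The triangle inequality.* Any three distinct points can be labelled $u,v,z$ so that $u$ and $v$ first differ at some $l$, and both first differ from $z$ at some $k<l$. By (A.8),

$$
d(u,v)\le r_{k-1}\le2r_{k+1}\le d(u,z)+d(z,v).
$$

As $d(u,v)\ge\lambda r_l$, it remains to show that $|d(u,z)-d(v,z)|\le\lambda r_l$.

Let $i$ be minimal with $k[i]\ge l$. By (A.5),

$$
|U_k(u)-U_k(v)|\le2^{1-i/2}\le2\lambda^i\le2r_l/r_k.
$$

Both $r_{k-1}-r_k$ and $w_k$ are at most $r_k/9$. So if the sign $\sigma_k$ is the same for the two pairs, the two distances differ by at most $2r_l/9$. If the signs differ, there are two cases.

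- Suppose $z_k=1$. Then $z$ lies in a cell $A$ with $u_{l(A)}\ne v_{l(A)}$. Thus $l\le l(A)$, and (A.6) gives $w_kU_k(z)\le r_l/8$.
- Suppose $z_k=0$. Then no cell contains both $u$ and $v$. If $u$ lies in a cell of rank $j$, this forces $l\le k[\nu_j]$, so $w_kU_k(u)\le r_l/8$. If $u$ lies in no cell, then $U_k(u)=0$. The same holds for $v$.

In both cases the last term of (A.7) changes by at most $r_l/4$. Since $2/9+1/4<\lambda$, the function $d$ is a metric. By (A.8) it induces the product topology, so $\Omega$ and $S$ are compact. We embed $\Omega$ isometrically in $C[0,1]$.

*iii) Small balls and entropy.* Let $r_k\le r<r_{k-1}$ with $k\ge2$. By (A.8), $B(x,r)\cap\Omega$ contains the cylinder of length $k+1$ around $x$, and is contained in the one of length $k-2$. This proves (H1). Cylinders of length $k+2$ have diameter less than $r$, while points in distinct cylinders of length $k-2$ are more than $r$ apart. Counting by (A.4) the cylinders that meet $S$ gives (3.1).

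*iv) The shell condition.* Let $w_k=\gamma2^{-k}$ and fix $x$. With probability $2^{-k}$, $X$ first differs from $x$ at $k$. Given this event, $U_k(X)$ is uniform on $[0,1]$.

If $x_k=0$, then $d(x,X)$ is a constant plus or minus $w_kU_k(X)$, so its conditional density is at most $2/w_k$. If $x_k=1$, then $\sigma_k(X,x)$ is independent of $U_k(X)$, so the conditional density is at most $1/(r_{k-1}-r_k)$.

Each $k$ therefore contributes to the law of $d(x,X)$ a density bounded by $C$ and supported in $[r_{k+1},r_{k-2}]$. A point belongs to at most four of these intervals, and (H8) follows. □

**Proof of Lemma 3.7.** Put $M=n2^{-k}$, so that $M\asymp N$.

*i) Choice of the centre.* Consider the points $x\in S$ with $x_1=\dots=x_k=0$ whose digits are fixed so that $r_k+(r_{k-1}-r_k)U_k(x)=h$. Their coordinates $x_{l(A)}$ are still free. Let

$$
G=\{y:\ y_1=\dots=y_{k-1}=0,\ y_k=1\}.
$$

For $y\in G\cap A$, (A.7) gives

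$$
K(d(x,y)/h)=x_{l(A)}\,\kappa(y),\qquad\kappa(y)=K\big(1-w_kU_k(y)/h\big)\in[K_-,K_+].
$$

Put $W_A=\sum_{i:X_i\in G\cap A}\kappa(X_i)Y_i$. Define $x^*$ by $x^*_{l(A)}=\mathbf 1\{W_A>0\}$, with all other free coordinates equal to zero. The numerator of $\widehat m_h(x^*)$ is $W+W'$, where

$$
W=\sum_A\max(W_A,0),\qquad W'=\sum_{i:X_i\notin G}K_i(x^*)Y_i.
$$

*ii) The mean of $W$.* For a cell of rank $j$, let $s=nP(X\in G\cap A)=M2^{-j-q_j}$. The variable $W_A$ is symmetric, with $EW_A^2\ge K_-^2s$ and $EW_A^4\le K_+^4(s+3s^2)$. Hölder's inequality gives

$$
E|W_A|\ge(EW_A^2)^{3/2}(EW_A^4)^{-1/2}\ge c\min(s,\sqrt s).
$$

Write $g_j(u)=\min(2^{-j},\sqrt{2^{-j}u/M})$. Summing over the cells and using $2^{q_j}>(\nu_j-\nu_{j-1})/4$, we obtain

$$
EW\ge cM\sum_{j\ge1}g_j(\nu_j-\nu_{j-1}).
$$

Each $g_j$ is subadditive, and $g_j\le2^{-(j-i)/2}g_i$ for $i\le j$. Hence $\sum_jg_j(\nu_j)\le4\sum_ig_i(\nu_i-\nu_{i-1})$. By (A.4), $\nu_j=v_j/\log2+O(1)$ uniformly in $j$, so $\nu_j\ge v_j$ for large $n$. Therefore

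$$
EW\ge cM\sum_{j\ge1}g_j(v_j).\tag{A.9}
$$

The first term alone shows that $EW/\sqrt M\to\infty$.

*iii) Fluctuations.* Replacing one observation changes $W$ by at most $2K_+$, and does not change it unless the old or the new predictor lies in $G$. The Efron–Stein inequality (see [6]) gives $\operatorname{Var}W\le CM$.

Every observation with $K_i(x^*)>0$ lies in the fixed cylinder $\{y_1=\dots=y_{k-2}=0\}$, which has probability $4\cdot2^{-k}$. So the denominator is at most $8K_+M$ with probability tending to one. Given all the predictors, $x^*$ depends only on the $Y_i$ with $X_i\in G$. It follows that $E(W')^2\le4K_+^2M$.

By Chebyshev's inequality, $W+W'\ge EW/2$ with probability tending to one. Together with (A.9), this proves (3.4). □

**Proof of Corollary 3.8.** For the upper bound, we show that $\sqrt{\log n/N}\le C(h^b+\mathcal E_n)$ and apply Theorem 3.3. If $\phi(h)\le n^{-1/4}$, then (3.1) and (3.3) give $\psi(\phi(h))\ge c\log n$, so $\mathcal E_n\ge c\sqrt{\log n/N}$. Otherwise $h\ge c\phi(h)\ge cn^{-1/4}$, so $h^{2b}N\ge cn^{1/4}$.

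For the lower bound, let $o\in S$ be the zero sequence. Choose integers $L_l\ge l$ such that $2^{L_{k+3}}\ge n^3$ whenever $h_n\in[r_k,r_{k-1})$. If the first nonzero coordinate of $y$ is the $l$-th, let $\omega(y)$ be the word formed by its first $L_l$ coordinates. Index the unit vectors $e_\omega$ of $\ell_p$ by finite words. With $\varepsilon$ an independent random sign, put

$$
Y=\big(\varepsilon,\ \min(1,d(X,o))^b,\ \varepsilon\,e_{\omega(X)}\big)\in\mathbb R\oplus_p\mathbb R\oplus_p\ell_p\cong\ell_p.
$$

This response is bounded and satisfies (H2). By Theorem 3.5(i), its first component produces an error of at least $c\,\mathcal E_n$ with probability tending to one.

Now let $r_k\le h<r_{k-1}$, and consider the observations whose first nonzero coordinate is the $(k+3)$-th. By (A.8), their distances to $o$ lie in $[\lambda^5h,h)$. With probability tending to one, there are at least $cN$ of them, each has a word shared with no other observation, and the denominator of $\widehat m_h(o)$ is at most $CN$. The error at $o$ is then at least $ch^b$ in the second component, and at least $cN^{1/p-1}$ in the third. The largest of these three lower bounds is at least one third of their sum. □
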